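\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\ind}{\mathbb{I}}
\DeclareMathOperator{\arcosh}{arcosh}
\allowdisplaybreaks

\begin{document}

\title{How Many States Does a Job Need?\\ Sharp Bounds for Gittins Scheduling of a Batch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To tabulate or learn Gittins indices for scheduling, one turns each job into a bandit arm with finitely many states, for instance by serving it in equal quanta. We ask how many states are needed if the ages at which a job may be preempted are chosen freely, with knowledge of the size distributions. The setting is a batch of $K$ independent jobs with finite mean sizes on one server, and the criterion is undiscounted mean flowtime. For identically distributed jobs sharing $N\ge2$ states, we prove that the worst-case ratio to the unrestricted optimum lies between $\sigma(L/N)$ and $\sigma(L/(N-1))$, where $\sigma(x)=\sinh(x)/x$ and $L=\arcosh K$. This determines, to within one, the number of states needed for any prescribed loss. That number is logarithmic in $K$, whereas equal quanta can need $\Omega(K^2/\log^4K)$ states for any constant ratio. When each job has its own distribution and its own states, the worst-case ratio tends to $\sigma(x/2)^2$ as $K\to\infty$ with $(\ln K)/N\to x>0$, and adaptive preemption does not lower this limit. The same construction gives a randomized policy that preempts at most once per job on average and is within $8.7\%$ of optimal for every such batch.
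\end{abstract}

\begin{IEEEkeywords}
Gittins index, job scheduling, state aggregation, limited preemption
\end{IEEEkeywords}

\section{Introduction}
A basic problem of stochastic scheduling has one server and a batch of jobs whose random sizes are revealed only on completion. The server may interrupt a job and resume it later. It aims to minimize the mean flowtime, that is, the expected sum of the completion times. Each job is a bandit arm whose state is its age (the service it has received), and the Gittins index policy is optimal \cite{Sevcik,Weiss,GGW}. When sizes are continuous, the arm has a continuum of states, and the optimal policy may preempt without limit.

A tabular method needs a finite arm. Dhankhar, Mishra and Bodas \cite{DMB} learn indices with QGI, an algorithm based on Whittle's retirement formulation \cite{Whittle} that stores $N^2$ Q-values for an arm with $N$ states. This is half of what earlier methods store. They serve continuous jobs in quanta of length $\Delta$, and they argue that the saving matters because $N$ grows without bound as $\Delta\to0$. Their batch of four log-normal jobs has $150$ states and $22{,}500$ Q-values. This suggests a question about $N$ itself: \emph{how many states does a job need for near-optimal scheduling?}

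Several lines of work are close to this question. Motwani, Phillips and Torng \cite{MPT} trade preemptions against the competitive ratio when no distribution is given, and their preemption counts grow with the logarithm of the job size. Scully and Harchol-Balter \cite{SHB} study limited priority levels and preemption checkpoints in the $M/G/1$ queue and derive design rules, largely from numerical evaluation. Data center schedulers use a few age thresholds \cite{PIAS}. Moseley et al.\ \cite{MNPZ} show that slightly misplaced preemptions can cost a factor of order $K$, and they make the Gittins policy robust to errors in the distributions. Gast, Gaujal and Obrecht \cite{GGO} build a shifted index from samples. For a fixed smooth problem, a loss of order $N^{-2}$ from using $N$ classes is familiar from priority pricing \cite{Wilson} and polygonal approximation \cite{MV}. We know of no earlier matching bounds on the number of states that hold uniformly over size distributions.

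In this work we give such bounds, with their constants. We assume only that the sizes are independent, positive and of finite mean. Atoms, unbounded support and non-monotone hazard rates are allowed. Put $\sigma(x)=\sinh(x)/x$. Our contributions are the following.
\begin{itemize}
\item For homogeneous jobs with a shared state space, we determine to within one the number of states that guarantees a ratio of $1+\varepsilon$. For small $\varepsilon$ it is about $\arcosh(K)/\sqrt{6\varepsilon}$ (Theorem~\ref{thm:shared}).
\item For heterogeneous jobs and any $\delta>0$, we obtain the ratio $\sigma(\delta/2)^2$ with at most $\lceil\arcosh(2K+1)/\delta\rceil$ preemptions of each job, and at most $1/\delta$ per job on average (Theorem~\ref{thm:private}).
\item Both of these counts are asymptotically optimal, even among adaptive policies. The first is optimal as $K\to\infty$, and the second as $K\to\infty$ and then $\delta\to0$ (Theorem~\ref{thm:lower}).
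\item Equal quanta can need $\Omega(K^2/\log^4K)$ states for a constant ratio, however $\Delta$ is tuned (Proposition~\ref{prop:equal}).
\end{itemize}
These results concern the size of the model. The states are chosen using the distributions, and we give no guarantee for learning them.

Our upper bounds average over the shifts of a grid in a hyperbolic angle. The circular version of this idea is Sas's proof that ellipses are the hardest convex bodies to approximate by inscribed polygons \cite{Sas}. The gain from giving each job its own shift has a precedent in $\alpha$-point scheduling \cite{GQSSW}.

Section~\ref{sec:pre} sets up the model. Sections~\ref{sec:shared} and~\ref{sec:private} treat shared and private state spaces, and Section~\ref{sec:app} returns to the Q-table. Proofs are in the appendix.

\section{Preliminaries on the Gittins index of a job}
\label{sec:pre}
There are $K\ge2$ jobs at time $0$, with independent sizes $S_i>0$ of finite mean. A policy knows the distributions and may randomize. It learns $S_i$ only when job $i$ completes, which it notices at once. Idling gives no information, so we assume that policies never idle. Let $C_i$ be the completion times and $J(\pi)=\E\sum_iC_i$. Let $J^*$ be the infimum of $J$ over all policies, including those that share the server. This is the cost of the unrestricted Gittins policy. Whenever we restrict or count preemptions, the policy serves one job at a time.

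We omit the job index when one job is considered. For $a\in[0,\infty]$ put
\[
w(a)=\Pb(S>a),\qquad X(a)=\E\min(S,a).
\]
Jobs are \emph{homogeneous} if their sizes are identically distributed, and in that case we write $z=1+(K-1)w$. Equal sharing of the server then costs $K\E S+K(K-1)\E\min(S_1,S_2)$, so
\begin{equation}
J^*\le K\int z\,dX .\label{eq:ps}
\end{equation}

\textbf{States}: A job has $N$ states if it may be preempted only at $N-1$ fixed ages $a_1<\dots<a_{N-1}$, called \emph{checkpoints}. With $a_0=0$ and $a_N=\infty$, a pull in state $l$ serves the job until it completes or reaches age $a_{l+1}$. If this pull has mean duration $c_l$ and is survived with probability $q_l$, the undiscounted retirement equation at price $M$ is
\[
Q_M(l)=c_l+q_l\min\{Q_M(l+1),M\}.
\]
The index of $l$ is the reciprocal of the least $M$ with $Q_M(l)\le M$. One price for each reference state gives a table of $N^2$ entries, as in \cite{DMB}.

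For homogeneous jobs, the \emph{round policy} through $0=a_0\le\dots\le a_m=\infty$ serves each unfinished job in turn up to age $a_l$ in round $l$. Write $X_l,w_l,z_l$ for the values at $a_l$. Two jobs delay each other by $\sum_l(w_{l-1}-w_l)(X_{l-1}+X_l)$ in total, in expectation. Summation by parts gives the cost
\begin{equation}
J=\frac K2\sum_{l=1}^m(X_l-X_{l-1})(z_{l-1}+z_l).\label{eq:round}
\end{equation}

\textbf{Ranks}: For a \emph{level} $v\in[0,1]$, let $b(v)=\min\{a:w(a)\le v\}$. We realize the size as $S=b(U)$ with $U$ uniform on $(0,1)$, so that $S>a$ exactly when $U<w(a)$. The function $f(v)=X(b(v))$ is bounded and lower semicontinuous. Its greatest convex minorant $g$ is therefore continuous, equals $f$ at $0$ and $1$, and is affine on each component of the open set $\{g<f\}$. We call these components \emph{gaps}, and all other levels \emph{contact levels}. Since $g\ge0=g(1)$, we have
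\[
g(v)=\int_v^1r(u)\,du
\]
with $r\ge0$ nonincreasing. The \emph{rank} of the job is $R=r(U)$, and $\E R=g(0)=\E S$. With $p_i(M)=\Pb(R_i>M)$, define
\begin{align}
\Phi&=\sum_i\E S_i+\sum_{i<j}\E\min(R_i,R_j)\nonumber\\
&=\int_0^\infty\Big(\sum_ip_i+\sum_{i<j}p_ip_j\Big)dM.\label{eq:phi}
\end{align}
The next lemma contains the classical facts that we need \cite{Sevcik,Weiss}. We include a proof by Weber's prevailing charge argument \cite{Weber}.

\begin{lemma}\label{lem:basic}
(a) If $v$ is a contact level, then $w(b(v))=v$ and $X(b(v))=g(v)$.
(b) $J^*\ge\Phi$.
(c) For homogeneous jobs with a common finite set of checkpoints, the round policy through some subset of them is optimal among all policies that respect them.
\end{lemma}

\textbf{Lists}: Cut each job at levels $1=v_{i,0}\ge\dots\ge v_{i,m_i}=0$ into \emph{pieces} $[v_{i,l},v_{i,l-1})$. A \emph{list} is an ordering of all pieces in which those of each job appear by increasing $l$. Write $i\prec j$ if the piece of job $i$ containing $U_i$ precedes the piece of job $j$ containing $U_j$. The \emph{formal cost} of the list is
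\begin{equation}
\sum_i\E S_i+\sum_{i\ne j}\E\big[R_i\,\ind\{i\prec j\}\big].\label{eq:formal}
\end{equation}
The second sum adds up the products
\begin{equation}
\big(g_i(v_{i,l})-g_i(v_{i,l-1})\big)\big(v_{j,l'-1}-v_{j,l'}\big)\label{eq:product}
\end{equation}
over all pieces $(i,l)$ listed before $(j,l')$ with $i\ne j$.

If all levels are contact levels, we can run the list: piece $(i,l)$ serves job $i$ until completion or age $b_i(v_{i,l})$. By Lemma~\ref{lem:basic}(a), \eqref{eq:product} is the mean work in the first piece times the probability of completion in the second. The formal cost is then the true cost.

\section{SHG: A shared hyperbolic grid}
\label{sec:shared}
Homogeneous jobs that share a Q-table have the same checkpoints. Let $\Gamma(K,N)$ be the supremum, over size distributions, of the infimum of $J/J^*$ over all common sets of at most $N-1$ checkpoints and all policies respecting them.

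\textbf{The hyperbolic angle}: A list loses only when it completes two jobs in the wrong order of rank. The following lemma identifies a coordinate in which this loss can be bounded without reference to the distributions.

\begin{lemma}\label{lem:angle}
Let $\varphi_i\ge0$ be a function of $U_i$. Suppose that a constant $\kappa$ and a function $t\ge0$ satisfy:
\begin{enumerate}
\item for each $i$ and $M$, $\{R_i>M\}=\{\varphi_i<t(M)\}$ a.s.;
\item the sum over $i\ne j$ of the laws of $(\varphi_i,\varphi_j)$ has density at most $\kappa\sinh\varphi\sinh\psi$ at $(\varphi,\psi)$;
\item $\kappa\int_0^\infty\sinh^2t(M)\,dM\le2\Phi$.
\end{enumerate}
Draw a list independently of $U_1,\dots,U_K$. Suppose that, given these variables, $i\prec j$ has probability $H(s)$ whenever $\varphi_j-\varphi_i=s>0$. Then the expected formal cost is at most
\[
\Big(1+2\int_0^\infty H(s)\sinh s\,ds\Big)\Phi .
\]
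\end{lemma}

\textbf{The SHG algorithm}: For homogeneous jobs the angle is given by $\cosh\varphi=1+(K-1)U$, and it ranges over $[0,L]$ with $L=\arcosh K$. Algorithm~\ref{alg:shared} spaces the levels equally in this angle and then moves them out of the gaps.

\begin{algorithm}[H]
\caption{SHG for $K$ homogeneous jobs and $N\ge2$ states}\label{alg:shared}
\begin{algorithmic}[1]
\STATE Put $\delta=L/(N-1)$ and draw $\xi$ uniformly from $(0,\delta)$.
\STATE Cut all jobs at the levels $(\cosh(\xi+l\delta)-1)/(K-1)$, $0\le l\le N-2$, and list the pieces in rounds.
\WHILE{some level lies in a gap}
\STATE Slide it, in a direction that does not increase the formal cost, until it meets a contact level or another level. Merge equal levels.
\ENDWHILE
\STATE Run the round policy through the ages $b(v)$ of the remaining levels $v$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:shared}
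For $K\ge2$, $N\ge2$ and $L=\arcosh K$,
\[
\sigma\Big(\frac LN\Big)\le\Gamma(K,N)\le\sigma\Big(\frac L{N-1}\Big).
\]
SHG achieves the upper bound, and the lower bound also holds for $N=1$. Consequently, if $\delta_\varepsilon>0$ solves $\sigma(\delta_\varepsilon)=1+\varepsilon$, the least $N$ with $\Gamma(K,N)\le1+\varepsilon$ is
\[
\lceil L/\delta_\varepsilon\rceil\quad\text{or}\quad\lceil L/\delta_\varepsilon\rceil+1 .
\]
\end{theorem}

Since $\sigma(x)=1+x^2/6+O(x^4)$, we have $\delta_\varepsilon\sim\sqrt{6\varepsilon}$ as $\varepsilon\to0$.

\subsection{Elementary example}
\label{sec:example}
For each $K$, one distribution gives the lower bound for every $N$. With $\cosh\varphi=1+(K-1)U$, let
\[
S=\int_\varphi^L\frac{(K-1)\sinh(L-\psi)}{\cosh\psi-1}\,d\psi .
\]
At the age corresponding to the angle $\varphi$ we have $z=\cosh\varphi$. Since $dX=w\,da$, we also have $X=\cosh(L-\varphi)-1$. Thus $\E S=K-1$, and \eqref{eq:ps} gives
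\[
J^*\le K\int_0^L\cosh\varphi\,\sinh(L-\varphi)\,d\varphi=\frac K2L\sinh L .
\]
Consider a round that covers the angles $[\alpha,\beta]$, and put $d=\beta-\alpha$. Its term in the sum in \eqref{eq:round} is
\begin{align*}
&\big(\cosh(L-\alpha)-\cosh(L-\beta)\big)(\cosh\alpha+\cosh\beta)\\
&=\sinh L\sinh d+\tfrac12\big(\cosh(L-2\alpha)-\cosh(L-2\beta)\big).
\end{align*}
The last terms telescope to zero over $[0,L]$. Hence a round policy whose rounds have angular lengths $d_l$ satisfies
\begin{equation}
\frac J{J^*}\ge\frac1L\sum_l\sinh d_l,\qquad\sum_ld_l=L.\label{eq:example}
\end{equation}

\section{PHG: Private hyperbolic grids}
\label{sec:private}
We now let each job have its own distribution and its own checkpoints. The angle of a job will record the position of its rank within the whole batch.

Let $W=\sum_ip_i$. If $U_i$ lies in a maximal nondegenerate interval on which $r_i$ is constant, let $\tau_i\in[0,1]$ be its relative position in that interval. Otherwise let $\tau_i=0$. Define
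\begin{equation}
\begin{gathered}
Y_i=W(R_i)+\tau_i\big(W(R_i-)-W(R_i)\big),\\
\cosh\varphi_i=1+2Y_i .
\end{gathered}\label{eq:pooled}
\end{equation}
Then $\varphi_i$ is a nondecreasing function of $U_i$, with values in $[0,L']$ for $L'=\arcosh(2K+1)$. Algorithm~\ref{alg:private} shifts the grids of different jobs independently.

\begin{algorithm}[H]
\caption{PHG for $K$ jobs and spacing $\delta>0$}\label{alg:private}
\begin{algorithmic}[1]
\STATE For each job $i$, draw $\xi_i$ uniformly from $(0,\delta)$ and $\zeta_i$ uniformly from $(0,1)$, all independently.
\STATE For each point $\theta\in(0,L')$ of the grid $\xi_i+\delta\mathbb Z$, cut job $i$ at the level $\Pb(\varphi_i<\theta)$.
\STATE List all pieces by decreasing midpoint of their grid cells, taking each cell at its full length $\delta$.
\STATE Move each level $v$ of job $i$ that lies in a gap $(v^-,v^+)$ to $v^+$ if $v>v^-+\zeta_i(v^+-v^-)$, and to $v^-$ otherwise.
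\STATE Run the list.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:private}
For any $K\ge2$ independent positive sizes with finite means and any $\delta>0$, PHG satisfies
\[
J\le\sigma(\delta/2)^2J^* .
\]
It gives each job at most $\lceil L'/\delta\rceil$ checkpoints, and its expected total number of preemptions is at most $K/\delta$.
\end{theorem}

PHG fixes its checkpoints before service starts. One might hope to do better by choosing them as other jobs complete. The following bounds allow this.

\begin{theorem}\label{thm:lower}
(a) Let the sizes be independent copies of
\begin{equation}
S=\min(U^{-2},K^2)-1.\label{eq:pareto}
\end{equation}
Every policy that preempts each job at most $N-1$ times has
\[
\frac J{J^*}\ge\frac{\ln K-4}{\ln K+1}\;\sigma\Big(\frac{\ln K}{2N+2}\Big)^2 .
\]
(b) There are homogeneous batches, one for each $K$, and a function $\eta$ with $\eta(p)\sim1/(12p^2)$ as $p\to\infty$, with the following property. For each fixed $p>0$, any policies that make at most $pK$ preemptions in expectation have $\liminf_{K\to\infty}J/J^*\ge1+\eta(p)$.
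\end{theorem}

Take $\delta=L'/(N-1)$ in Theorem~\ref{thm:private} and compare with (a). If $K\to\infty$ and $(\ln K)/N\to x\in(0,\infty)$, the worst-case ratio with $N$ private states tends to
\[
\sigma(x/2)^2=1+x^2/12+\cdots.
\]
The limit is the same with $N-1$ adaptive preemptions per job. With shared states it is $\sigma(x)=1+x^2/6+\cdots$.

Next take $\delta=1/p$ and compare with (b). The worst-case loss, over all batch sizes, from allowing $p$ preemptions per job on average is $(1+o(1))/(12p^2)$ as $p\to\infty$.

\subsection{Elementary example}
With $\delta=1$, PHG preempts at most once per job on average, and its ratio is at most $2(\cosh1-1)<1.087$. With $\delta=1/3$ it preempts at most three times per job on average, and its ratio is below $1.01$. Neither statement depends on $K$. For nine heterogeneous jobs, the batch size used in \cite{DMB}, the choice $\delta=\arcosh(19)/11$ gives a ratio below $1.01$ with $12$ states per job.

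\section{Application to the size of the Q-table}
\label{sec:app}
Table~\ref{tab:states} evaluates Theorem~\ref{thm:shared}. For four homogeneous jobs, ten states ($100$ Q-values) suffice to come within $1\%$ of the optimum for every size distribution, and eight states do not. For $\varepsilon\le1$ in general, a table with $O(\varepsilon^{-1}\log^2K)$ entries is enough.

\begin{table}[htbp]
\centering
\caption{Least number of shared states that guarantees the ratio $1+\varepsilon$}
\label{tab:states}
\begin{tabular}{|c|c|c|c|}
\hline
$K$ & $\varepsilon=5\%$ & $\varepsilon=1\%$ & $\varepsilon=0.1\%$\\ \hline
$4$ & 4 or 5 & 9 or 10 & 27 or 28\\
$10^2$ & 10 or 11 & 22 or 23 & 69 or 70\\
$10^4$ & 19 or 20 & 41 or 42 & 128 or 129\\
$10^6$ & 27 or 28 & 60 or 61 & 188 or 189\\ \hline
\end{tabular}
\end{table}

Equal quanta cannot match this growth in $K$.

\begin{proposition}\label{prop:equal}
For the homogeneous batch \eqref{eq:pareto} and any $\Delta>0$, every policy with checkpoints $\Delta,2\Delta,\dots,(N-1)\Delta$ has
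\[
\frac J{J^*}\ge\frac{\sqrt K}{N^{1/4}(1+\ln K)} .
\]
Thus a constant ratio requires $N=\Omega(K^2/\log^4K)$.
\end{proposition}

SHG uses the contact levels of the distribution. If one accepts $O(\varepsilon^{-1}\log K)$ states, a few quantiles are enough to place the checkpoints.

\begin{proposition}\label{prop:quantile}
For homogeneous jobs, suppose that $z(a_{l-1})\le q\,z(a)$ whenever $a_{l-1}\le a<a_l$ and $1\le l\le N$. Then some policy with these checkpoints has $J\le qJ^*$. The quantiles $a_l=\min\{a:z(a)\le K^{1-l/N}\}$, $1\le l<N$, satisfy the hypothesis with $q=K^{1/N}$.
\end{proposition}

\section{Conclusion}
For a single-server batch of independent jobs with finite means, the number of states needed for near-optimal flowtime is bounded in terms of the batch size and the accuracy alone. We determined its worst-case value to within one for a shared state space, and asymptotically for private state spaces and adaptive preemption. Some questions remain. The exact value of $\Gamma(K,N)$ is open, and our two bounds are far apart when $N$ is fixed and $K$ is large. It would be useful to learn the checkpoints together with the indices while keeping the table small. One may also ask for the corresponding number of priority levels in an $M/G/1$ queue, as a function of the load.

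\appendix

\subsection{Proof of Lemma \ref{lem:basic}}
(a) The second identity is the definition of a contact level. Let $v'=w(b(v))\le v$. Then $b(v')=b(v)$, so $g(v')\le f(v')=f(v)=g(v)$. If $v'<v$, the convex nonincreasing function $g$ is constant on $[v',v]$, and hence on $[v',1]$. This gives $f(v)=0$, so $b(v)=0$ and $v'=1$, a contradiction.

(b) We have $C_j=S_j+\sum_{i\ne j}D_{ij}$, where $D_{ij}$ is the age of job $i$ at time $C_j$. Condition on the policy's randomness and on all sizes except $S_i$. Consider the run in which job $i$ never completes. Let $a$ be its age when job $j$ completes in that run, with $a=\infty$ if this never happens. The true run agrees with this one until job $i$ completes. So $D_{ij}=\min(S_i,a)$, and $C_i\le C_j$ exactly when $S_i\le a$. Conditionally,
\[
\E D_{ij}=X_i(a)\ge g_i(w_i(a))=\E\big[R_i\,\ind\{C_i\le C_j\}\big],
\]
where the inequality uses $b_i(w_i(a))\le a$. Hence $\E(D_{ij}+D_{ji})\ge\E\min(R_i,R_j)$. Summing over pairs proves (b).

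(c) Now the age $a$ above is $0$, $\infty$ or a checkpoint. The argument therefore applies with $g$ replaced by the lower convex hull of the finitely many points $(w(a),X(a))$ for these ages. Let the vertices of this hull be $(w_l,X_l)$, where $1=w_0>\dots>w_m=0$. The corresponding ranks satisfy
\[
\E\min(R_1,R_2)=\sum_l\frac{X_l-X_{l-1}}{w_{l-1}-w_l}\,(w_{l-1}^2-w_l^2).
\]
The resulting lower bound $K\E S+\binom K2\E\min(R_1,R_2)$ equals the cost \eqref{eq:round} of the round policy through the vertices. \qed

\subsection{Proof of Lemma \ref{lem:angle}}
We first show that for $s,t\ge0$,
\begin{equation}
\int_{(t-s)_+}^t\sinh\varphi\,\sinh(\varphi+s)\,d\varphi\le\sinh s\,\sinh^2t.\label{eq:key}
\end{equation}
The integrand is $\frac12(\cosh(2\varphi+s)-\cosh s)$. So if $t\ge s$, the integral equals
\[
\sinh s\,\sinh^2t+\tfrac12(\sinh s-s\cosh s),
\]
and the last term is nonpositive. If $t<s$, then $\sinh(\varphi+s)\le2\cosh\varphi\sinh s$ on $[0,t]$, because the difference is $\sinh(s-\varphi)$. Integration again gives \eqref{eq:key}.

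Exactly one of $i\prec j$ and $j\prec i$ holds. By \eqref{eq:phi} and \eqref{eq:formal}, the expected formal cost therefore exceeds $\Phi$ by
\begin{align*}
&\sum_{i\ne j}\E\big[(R_i-R_j)_+\ind\{i\prec j\}\big]\\
&\qquad=\int_0^\infty\sum_{i\ne j}\Pb(R_j\le M<R_i,\ i\prec j)\,dM .
\end{align*}
Fix $M$ and write $t=t(M)$. By condition 1, the event $R_j\le M<R_i$ is a.s.\ the event $\varphi_i<t\le\varphi_j$. Use condition 2 and substitute $\psi=\varphi+s$. The integrand is then at most
\[
\kappa\int_0^\infty H(s)\int_{(t-s)_+}^t\sinh\varphi\,\sinh(\varphi+s)\,d\varphi\,ds .
\]
Now apply \eqref{eq:key}, integrate over $M$ and use condition 3. \qed

\subsection{Proof of Theorem \ref{thm:shared}}
The angles are independent with density $\sinh\varphi/(K-1)$ on $[0,L]$. Conditions 1 and 2 of Lemma~\ref{lem:angle} hold with $\kappa=K/(K-1)$ and $\cosh t=1+(K-1)p$, where $p=\Pb(R>M)$. Condition 3 holds by \eqref{eq:phi}, since
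\[
\kappa\sinh^2t=2\Big(Kp+\binom K2p^2\Big).
\]

The formal cost of the list in step 2 does not depend on the order of the jobs within rounds, so take this order to be uniformly random. If $\varphi_j-\varphi_i=s>0$, then $i\prec j$ exactly when both angles lie in the same grid cell and $i$ comes first in the order. Thus $H(s)=\frac12(1-s/\delta)_+$, and
\[
1+2\int_0^\infty H(s)\sinh s\,ds=1+\frac{\sinh\delta-\delta}{\delta}=\sigma(\delta).
\]
The expected formal cost after step 2 is at most $\sigma(\delta)\Phi\le\sigma(\delta)J^*$.

With common levels $v_l$ and $g_l=g(v_l)$, the formal cost is
\[
K\E S+\binom K2\sum_l(g_l-g_{l-1})(v_{l-1}+v_l).
\]
The terms of this sum that involve an interior level $v_l$ add up to
\[
g(v_l)(v_{l-1}-v_{l+1})+v_l(g_{l+1}-g_{l-1}).
\]
This is affine in $v_l$ on the closure of a gap, so the slide in step 4 is possible. Each slide reduces the number of levels in gaps. At the end, the formal cost is the true cost. This proves the bound for SHG, and some fixed $\xi$ does at least as well as the average.

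For the lower bound, take the distribution of Section~\ref{sec:example}. By Lemma~\ref{lem:basic}(c) it suffices to consider round policies with $N$ rounds, some possibly empty. Convexity of $\sinh$ on $[0,\infty)$ and \eqref{eq:example} give $J/J^*\ge\sigma(L/N)$. The final claim follows because $\sigma$ is increasing on $(0,\infty)$. \qed

\subsection{Proof of Theorem \ref{thm:private}}
Let $I$ be a uniformly random job. Then $W/K$ is the survival function of $R_I$. Given that $R_I$ equals any particular atom of its law, $\tau_I$ is uniform. So \eqref{eq:pooled} is the randomized probability integral transform, and $Y_I$ is uniform on $[0,K]$. The laws of the $\varphi_i$ therefore sum to the density $\frac12\sinh\varphi$ on $[0,L']$. By independence, condition 2 of Lemma~\ref{lem:angle} holds with $\kappa=1/4$.

If $R_i>M$ then $Y_i\le W(M)$, and if $R_i\le M$ then $Y_i\ge W(M)$. Since $Y_i$ has no atoms, condition 1 holds with $\cosh t=1+2W$. Condition 3 follows from \eqref{eq:phi} and
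\[
\kappa\sinh^2t=W+W^2\le2W+2\sum_{i<j}p_ip_j ,
\]
where we used $\sum_ip_i^2\le W$.

Given the angles, the midpoint of the cell containing $\varphi_i$ is $\varphi_i+V_i$, with the $V_i$ independent and uniform on $[-\delta/2,\delta/2]$. Hence the list in step 3 has
\[
H(s)=\Pb(V_i-V_j>s)=\frac{(\delta-s)_+^2}{2\delta^2}.
\]
It follows that
\[
1+2\int_0^\infty H(s)\sinh s\,ds=\frac{2(\cosh\delta-1)}{\delta^2}=\sigma(\delta/2)^2 .
\]

Step 4 preserves the order of the levels of each job. It preserves the mean of each level $v$, and also the mean of $g_i(v)$, because $g_i$ is affine on gaps. Different jobs are rounded independently, so every product \eqref{eq:product} keeps its mean. After step 4 the formal cost is the true cost, and Lemmas~\ref{lem:basic}(b) and~\ref{lem:angle} give $J\le\sigma(\delta/2)^2J^*$.

Each grid has at most $\lceil L'/\delta\rceil$ points in $(0,L')$. A cut at level $v$ causes a preemption with probability at most $v$. Since rounding preserves mean levels, the expected number of preemptions is at most
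\[
\frac1\delta\int_0^{L'}\sum_i\Pb(\varphi_i<\theta)\,d\theta=\frac{\sinh L'-L'}{2\delta}\le\frac K\delta .
\]
The last step uses $\sinh L'-L'\le\cosh L'-1=2K$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
We first reduce an adaptive policy to retirement problems for single jobs. For $1\le n<K$, let $T_n$ be the time of the $(K-n)$th completion, after which $n$ jobs remain. Consider the run in which job $j$ never completes. Let $a_{j,n}$ be its age at the $(K-n)$th completion in that run, or $\infty$ if there is none. These ages are independent of $S_j$.

If $S_j>a_{j,n}$, then in the true run job $j$ is unfinished at time $T_n$ and has age $a_{j,n}$. Otherwise it is among the first $K-n$ jobs to complete. For any prices $M_n$ this gives
\[
T_n+nM_n=\sum_j\big(\min(S_j,a_{j,n})+M_n\ind\{S_j>a_{j,n}\}\big).
\]
Summing over $1\le n<K$ and taking expectations,
\begin{equation}
J\ge\sum_{j,n}\E\big[X(a_{j,n})+M_nw(a_{j,n})\big]-\sum_nnM_n.\label{eq:price}
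\end{equation}
Moreover, job $j$ is preempted at age $a_{j,n}$ whenever $0<a_{j,n}<S_j$. Below we write $\bar w=\max(w,1/K)$.

(a) Under \eqref{eq:pareto}, $w(a)=(1+a)^{-1/2}$ for $a<K^2-1$, and $w(a)=0$ afterwards. So $X=2/\bar w-2$, and \eqref{eq:ps} gives
\begin{equation}
J^*\le2K(K-1)(1+\ln K).\label{eq:paretoopt}
\end{equation}
Put $h=(\ln K)/(2N+2)$, $c=\sigma(h)\ge1$ and $M_n=2c^2K^2/n^2$. Since $w\ge\bar w-1/K$,
\[
X+M_nw\ge\frac{4cK}n\cosh\Big(\ln\frac n{cK\bar w}\Big)-2-\frac{2c^2K}{n^2}.
\]

Fix $j$. By the limit on preemptions, the numbers $\bar w(a_{j,n})$ take at most $N-1$ values other than $1$ and $1/K$. Let $d(y)$ be the distance from $y$ to the set of the numbers $\ln(cK\bar w(a_{j,n}))$, which has at most $N+1$ elements. For $u\ge0$ we have $\cosh d(y+u)\le e^u\cosh d(y)$. Integrating this over each interval $[\ln n,\ln(n+1)]$ gives the first inequality in
\[
\sum_{n=1}^{K-1}\frac{\cosh d(\ln n)}n\ge\int_0^{\ln K}\cosh d(y)\,dy\ge c\ln K .
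\]
For the second, note that $\{d\le s\}$ has length at most $2(N+1)s$. So for $y$ uniform on $[0,\ln K]$, the distance $d(y)$ stochastically dominates the uniform law on $[0,h]$.

Insert these bounds in \eqref{eq:price}, and use $\sum_{n<K}1/n\le1+\ln K$ and $\sum_n1/n^2\le2$. We obtain
\begin{align*}
J&\ge4c^2K^2\ln K-2K^2-4c^2K^2-2c^2K^2(1+\ln K)\\
&\ge2c^2K^2(\ln K-4).
\end{align*}
With \eqref{eq:paretoopt} this proves (a) when $\ln K\ge4$. Otherwise the claim is trivial.

(b) Let $S=1/V-1+\ln V$ with $V=\max(U,1/K)$. Then $X=\bar w-1-\ln\bar w$. So $\E S\le\ln K$ and $\int w\,dX\le1/2$, and \eqref{eq:ps} gives $J^*\le K^2/2+K\ln K$.

Take $M_n=K/n-1$ and put
\[
e_{j,n}=X(a_{j,n})+M_nw(a_{j,n})-\ln(K/n).
\]
Since $\sum_n\ln(K/n)=K-o(K)$ and $\sum_nnM_n=K(K-1)/2$, \eqref{eq:price} becomes
\begin{equation}
J\ge\frac{K^2}2-o(K^2)+\sum_{j,n}\E e_{j,n}.\label{eq:excess}
\end{equation}
Write $w=w(a_{j,n})$. If $w>0$, then $e_{j,n}=\chi(n/(Kw))$, where $\chi(y)=\ln y+1/y-1\ge0$. If $w=0$, then $e_{j,n}\ge\ln n-1$. For $0<\tau\le1$, the set $\{\chi\le\tau\}$ is a subinterval of $(0,8)$. Its length $\ell(\tau)$ is increasing in $\tau$. Also $\ell(\tau)\sim\sqrt{8\tau}$ as $\tau\to0$, because $\chi(1)=\chi'(1)=0$ and $\chi''(1)=1$.

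Let $Z_j$ be the sum of the distinct values among the $w(a_{j,n})$. Each value other than $1$ is the conditional probability of a different preemption of job $j$. Hence $\sum_j\E Z_j\le(p+1)K$.

We count the indices $n$ with $e_{j,n}\le\tau$. Values $w<K^{-1/2}$, including $0$, can account only for indices $n<8\sqrt K$. There are at most $\sqrt KZ_j$ other values, and each accounts for at most $Kw\ell(\tau)+1$ indices. So the count is at most
\[
\big(K\ell(\tau)+\sqrt K\big)Z_j+8\sqrt K .
\]
For each $j$, the negative terms $e_{j,n}$ sum to at least $-2$. Integrating the number of terms that exceed $\tau$ over $\tau\in(0,1]$ now gives
\[
\sum_{j,n}\E e_{j,n}\ge\frac{K^2}2\eta(p)-o(K^2),
\]
where
\[
\eta(p)=2\int_0^1\big(1-(p+1)\ell(\tau)\big)_+d\tau\sim\frac1{12p^2}
\]
as $p\to\infty$. Together with \eqref{eq:excess} and the bound on $J^*$, this proves (b). \qed

\subsection{Proofs of Propositions \ref{prop:equal} and \ref{prop:quantile}}
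\emph{Proposition \ref{prop:equal}.} By Lemma~\ref{lem:basic}(c), it suffices to consider a round policy through some of the checkpoints below $K^2-1$. Its cost is $2K(K-1)(1+D/4)$, where
\[
D=\sum_l(X_l-X_{l-1})(w_{l-1}+w_l).
\]
If it uses no checkpoint, then $D=2K-2\ge4\sqrt K-4$. Otherwise let $v'$ and $v''$ be the values of $w$ at the first and last checkpoints used. These ages differ by a factor of at most $N$, so $v''\ge v'/\sqrt N$. The first and last rounds alone give
\[
D\ge\Big(\frac2{v'}-2\Big)+(2Kv''-2)\ge4\sqrt K\,N^{-1/4}-4 .
\]
In both cases $J\ge2K(K-1)\sqrt K\,N^{-1/4}$, and \eqref{eq:paretoopt} completes the proof. \qed

\emph{Proposition \ref{prop:quantile}.} By Theorem~\ref{thm:shared}, there are round policies through finitely many ages whose costs are arbitrarily close to $J^*$. Take one, and move each of its finite ages down to the nearest of $a_0,\dots,a_{N-1}$. In the sum in \eqref{eq:round}, an interior $X_l$ has coefficient $z_{l-1}-z_{l+1}\ge0$. So replacing only the $X_l$ by their new, smaller values does not increase the cost. Replacing the $z_l$ as well multiplies the cost by at most $q$. There are only finitely many round policies through the given checkpoints, so one of them has $J\le qJ^*$.

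For the stated quantiles, $z(a_{l-1})\le K^{1-(l-1)/N}$, while $z(a)\ge K^{1-l/N}$ for $a<a_l$. This gives $q=K^{1/N}$. \qed

\end{document}
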